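# Graphon Limits of Pruning Masks through a Single Edge: An Elementary Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning at Initialisation selects a sparse subnetwork by thresholding saliency scores. Pham, Ta and Tran-Thanh (2026) proved that if the scores factor into an input feature, a neuron feature and an edge noise, then the mask converges in cut distance to an explicit bipartite graphon. Their proof combines matrix concentration with a limit theorem for order statistics. We give a short proof that needs neither. The Cauchy–Schwarz inequality reduces the problem to one randomly chosen edge, and the error at that edge is exactly an expected difference of two distribution functions. The proof gives the full theorem, without its growth condition on the layer widths.

## 1. Introduction

Pruning at Initialisation (PaI) removes weights from a neural network before training. Methods such as SNIP (Lee et al., 2019), GraSP (Wang et al., 2020) and SynFlow (Tanaka et al., 2020) score each weight and keep those whose score passes a threshold. The resulting mask is a large random bipartite graph, and the Graphon Limit Hypothesis of Pham et al. (2025) predicts that it has a deterministic limit as the layers widen.

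The main theorem of Pham et al. (2026, Theorem 4.7) confirms this prediction for their Factorised Saliency Model. The proof uses six lemmas and places a conditional-mean kernel between the mask and the limit. The matrix Bernstein inequality shows that the mask is close to this kernel. Convergence of the order statistics of the neuron features then shows that the kernel is close to the limit.

In this paper, we compare the mask with its limit directly. Choose one edge at random and decide twice whether to keep it, using the same noise both times. The first decision uses the actual features and threshold, and the second uses the limiting ones. For a $d\times n$ mask, we show that

$$
\mathbb E\big[(\text{cut distance})^4\big]\;\le\;\frac1d+\frac1n+\mathbb P(\text{the two decisions differ}).
$$

Each decision amounts to comparing the same uniform variable with a cut-off, so the last probability is just the expected gap between the two cut-offs.

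Our contributions are as follows.

- **An elementary proof of graphon convergence.** We prove the theorem from the Cauchy–Schwarz inequality, one conditional expectation and the continuous mapping theorem (Theorem 4.7, Appendix A).
- **Fewer hypotheses from the same argument.** The proof needs no relation between $d$ and $n$, and it uses the independence of only four noise variables at a time (Remark 4.9).

## 2. Related works

**Graphon limits of pruning masks.** The model, the assumptions, the limit graphon and the convergence theorem are all due to Pham et al. (2026), whose arXiv numbering we follow. We use none of their lemmas. We do not revisit their discussion of particular pruning methods, or their results on expressivity and generalisation.

**Random graphs in the cut norm.** The textbook way to compare a random graph with its mean is a Chernoff–Hoeffding bound together with a union bound over cuts (Borgs et al., 2008; Lovász, 2012, Chapter 10). Putting this in place of matrix Bernstein gives the simplest earlier route to the theorem that we know, and it already removes the growth condition. It leaves the whole analysis of the conditional-mean kernel in place. Section 4.4 compares our proof with both routes.

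**Four-cycles and quantile couplings.** Our tools are classical. Controlling cuts by four-cycles comes from the theory of quasirandom graphs (Chung et al., 1989). The kernel inequality $\|D\|_\square^4\le t(C_4,D)$ is in Borgs et al. (2008) and Lovász (2012, Chapter 8), and we reprove it in one line. Discarding samples with a repeated vertex is standard for $W$-random graphs (Lovász & Szegedy, 2006). Our last step uses the observation that two quantile functions and their distribution functions enclose the same region, familiar from the Wasserstein distance on the line (Vallender, 1974). What we add is their combination, which reduces the whole theorem to one edge.

## 3. Preliminaries and settings

### 3.1. Preliminaries

**Bipartite graphons and step kernels.** A bipartite graphon is a measurable function $\mathcal W:[0,1]^2\to[0,1]$, considered up to null sets. A $d\times n$ matrix $M$ has the step kernel $W_M(u,v):=M_{\lceil du\rceil,\lceil nv\rceil}$.

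**Cut norm and cut distance.** For bounded measurable kernels, put

$$
\|D\|_\square:=\sup_{A,B}\Big|\int_{A\times B}D\Big|,
\qquad
\delta_\square^{\mathrm{bip}}(W,\mathcal W):=\inf_{\alpha,\beta}\|W-\mathcal W^{\alpha,\beta}\|_\square .
$$

Here $A,B\subseteq[0,1]$ are measurable sets, $\alpha,\beta:[0,1]\to[0,1]$ are measure-preserving maps, and $\mathcal W^{\alpha,\beta}(u,v):=\mathcal W(\alpha(u),\beta(v))$.

### 3.2. Setting and notations

We consider a layer with $d$ inputs and $n$ neurons. All limits are taken as $n\to\infty$ with $d=d(n)\to\infty$. We set $t/0=\infty$ for $t>0$ and $1/\infty=0$, and every cumulative distribution function (CDF) takes the value $1$ at $\infty$.

We use the continuous mapping theorem in the following form (van der Vaart, 1998, Theorem 2.3). If $Z_n\xrightarrow{\mathbb P}Z$ and a measurable function $h$ is almost surely continuous at $Z$, then $h(Z_n)\xrightarrow{\mathbb P}h(Z)$.

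## 4. Graphon convergence of PaI masks

### 4.1. The factorised saliency model

Input $i$ carries a feature $\varphi_{n,i}\ge0$, neuron $j$ carries a feature $\psi_{n,j}\ge0$, and the edge between them carries a noise $\xi_{n,ij}$. These variables and the threshold $\tau_n>0$ may all be random. The mask and its step kernel are

$$
M_{n,ij}:=\mathbf 1\{\varphi_{n,i}\,\psi_{n,j}\,|\xi_{n,ij}|>\tau_n\},
\qquad W_n:=W_{M_n}.
$$

Let $\mathcal G_n$ be the $\sigma$-field generated by the features and the threshold. Write $F_n(t):=\frac1n\#\{j:\psi_{n,j}\le t\}$ for the empirical CDF of the neuron features.

### 4.2. Regularity assumptions

These are the five hypotheses of Pham et al. (2026). The first is listed only for comparison.

**Assumption 4.1 (Growth; not used).** $\log(d+n)=o(\min\{d,n\})$.

**Assumption 4.2 (Input features).** For some continuous $\varphi:[0,1]\to[0,\infty)$, the inputs can be ordered so that $\max_{i\le d}|\varphi_{n,i}-\varphi(i/d)|\xrightarrow{\mathbb P}0$.

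**Assumption 4.3 (Neuron features).** For the CDF $F$ of some fixed law on $[0,\infty)$, we have $\sup_t|F_n(t)-F(t)|\xrightarrow{\mathbb P}0$.

**Assumption 4.4 (Edge noise).** Given $\mathcal G_n$, the variables $\xi_{n,ij}$ are i.i.d. with a fixed law $P_\xi$. For $\xi\sim P_\xi$, the variable $|\xi|$ has a continuous CDF on $[0,\infty)$.

**Assumption 4.5 (Threshold).** $\tau_n\xrightarrow{\mathbb P}\tau$ for a constant $\tau\in(0,\infty)$.

*Remark 4.6.* The ordering in Assumption 4.2 can always be taken $\mathcal G_n$-measurable: choose the lexicographically first ordering that minimises the maximum. From now on the inputs are numbered in this order.

### 4.3. Graphon convergence of factorised masks

For $v\in(0,1)$, let $Q(v):=\inf\{y\ge0:F(y)\ge v\}$ be the quantile function of $F$.

**Theorem 4.7 (Bipartite graphon convergence).** *Suppose that Assumptions 4.2–4.5 hold, and define*

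$$
\mathcal W(u,v):=\mathbb P\big(\varphi(u)\,Q(v)\,|\xi|>\tau\big).
$$

*Then $\delta_\square^{\mathrm{bip}}(W_n,\mathcal W)\xrightarrow{\mathbb P}0$.*

*More precisely, let $U\sim\mathrm{Unif}(0,1)$, $\xi\sim P_\xi$ and $\mathcal G_n$ be independent, and put*

$$
T_n:=\frac{\tau_n}{\varphi_{n,\lceil dU\rceil}\,|\xi|},
\qquad
T:=\frac{\tau}{\varphi(U)\,|\xi|}. \tag{1}
$$

*Then*

$$
\mathbb E\big[\delta_\square^{\mathrm{bip}}(W_n,\mathcal W)^4\big]
\;\le\;\frac1d+\frac1n+\mathbb E\,|F_n(T_n)-F(T)|
\;\longrightarrow\;0. \tag{2}
$$

The complete proof is in Appendix A.

*Remark 4.8.* The variable $T_n$ is the value that a neuron feature must exceed for a random edge to survive, and $F_n(T_n)$ is the fraction of neurons that fail this test. The function $F$ may have jumps and flat pieces, and $\varphi$ may vanish. None of these cases needs separate treatment.

*Remark 4.9.* The proof is unchanged if, given $\mathcal G_n$, the noises have law $P_\xi$ and are only four-wise independent. For constant edge probabilities, it is known that four-wise independence controls all cuts (Alon & Nussboim, 2008, Theorem 1).

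### 4.4. Comparison with earlier proofs

All three proofs start by sorting the neurons. Table 1 shows what each does afterwards.

*Table 1. The work required by each proof of Theorem 4.7.*

| Task | Pham et al. (2026) | Textbook variant | This paper |
|---|---|---|---|
| Supremum over cuts | Reduce to index sets, then to the operator norm | Reduce to index sets, then take a union bound | Cauchy–Schwarz twice |
| Edge noise | Matrix Bernstein inequality | Hoeffding's inequality | Mean of one indicator |
| Neuron features | Prove convergence of order statistics at continuity points of $Q$ | As in Pham et al. | An exact identity |
| Passage to the limit | Continuous mapping at almost every $(u,v)$, then $L^1$ convergence of the mean kernel | As in Pham et al. | Continuous mapping for one scalar |

The concentration arguments do give a better rate for the noise term. Hoeffding's inequality gives order $(1/d+1/n)^{1/2}$, whereas (2) gives $(1/d+1/n)^{1/4}$. The original theorem asserts no rate, so its statement is recovered in full.

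## 5. Conclusion

The graphon limit of a factorised pruning mask can be established by examining one random edge. A four-cycle through that edge controls all cuts at once, and the uniform rank of its neuron turns the remaining error into a difference of distribution functions. It would be interesting to apply the same reduction to iterative pruning rules, whose scores need not factorise.

## Impact Statement

This paper simplifies the proof of an existing theorem. It introduces no algorithm or dataset, and we foresee no direct societal consequences.

## Appendix A. Proof of Theorem 4.7

**High-level summary of the proof.** After sorting, we bound the cut norm by a product over four random edges. We average over the noise of one of these edges, and then over the rank of its neuron. This gives the inequality in (2), and only then do we take a limit.

### A.1. Column sorting

Order the inputs as in Remark 4.6, and sort the neurons so that $\psi_{n,1}\le\dots\le\psi_{n,n}$, breaking ties by index. Both permutations are $\mathcal G_n$-measurable, so Assumption 4.4 still holds. They act on $[0,1]$ as measure-preserving bijections, so the cut distance is unchanged. In this order, put $D:=W_n-\mathcal W$. Then $|D|\le1$ and $\delta_\square^{\mathrm{bip}}(W_n,\mathcal W)\le\|D\|_\square$.

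### A.2. From all cuts to four edges

Let $C(v,v'):=\int_0^1D(u,v)D(u,v')\,du$. For measurable $A,B\subseteq[0,1]$, two applications of the Cauchy–Schwarz inequality give

$$
\Big(\int_{A\times B}D\Big)^2
\le\int_0^1\Big(\int_BD(u,v)\,dv\Big)^2du
=\int_{B\times B}C
\le\Big(\int_{[0,1]^2}C^2\Big)^{1/2}.
$$

Hence $\|D\|_\square^4\le\int C^2$. Let $U,U',V,V'$ be uniform on $(0,1)$, independent of each other and of the model. Expanding $C^2$ and taking expectations gives

$$
\mathbb E\|D\|_\square^4\le\mathbb E\big[D(U,V)\,R\big],
\qquad R:=D(U,V')\,D(U',V)\,D(U',V')\in[-1,1]. \tag{3}
$$

### A.3. From four edges to one

Put $I:=\lceil dU\rceil$, $J:=\lceil nV\rceil$ and $\xi:=\xi_{n,IJ}$. The actual and the limiting decisions at the edge $(I,J)$ are

$$
X:=\mathbf 1\{\varphi_{n,I}\,\psi_{n,J}\,|\xi|>\tau_n\},
\qquad
Y:=\mathbf 1\{\varphi(U)\,Q(V)\,|\xi|>\tau\}.
$$

Since $X=W_n(U,V)$, we have $D(U,V)=(X-Y)+(Y-\mathcal W(U,V))$.

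Condition on $\mathcal G_n,U,U',V,V'$. Then $Y-\mathcal W(U,V)$ is a function of $\xi$ alone, is bounded by $1$ in absolute value, and has mean zero by the definition of $\mathcal W$. If $\lceil dU'\rceil\ne I$ and $\lceil nV'\rceil\ne J$, then $R$ depends only on the noises of three other edges, so $(Y-\mathcal W(U,V))R$ also has conditional mean zero. The remaining case has probability at most $1/d+1/n$. Therefore

$$
\mathbb E\big[D(U,V)\,R\big]\le\frac1d+\frac1n+\mathbb P(X\ne Y). \tag{4}
$$

### A.4. The error at one edge

For $v\in(0,1)$ and $t\in[0,\infty]$,

$$
\psi_{n,\lceil nv\rceil}\le t\iff v\le F_n(t),
\qquad\qquad
Q(v)\le t\iff v\le F(t).
$$

The first equivalence holds because exactly the first $nF_n(t)$ sorted features are at most $t$. The second holds because $F$ is nondecreasing and right-continuous. With $T_n$ and $T$ given by (1), it follows that

$$
X=\mathbf 1\{\psi_{n,J}>T_n\}=\mathbf 1\{V>F_n(T_n)\},
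\qquad
Y=\mathbf 1\{Q(V)>T\}=\mathbf 1\{V>F(T)\}.
$$

The conditional law of $\xi$ given $\mathcal G_n,U,V$ is $P_\xi$, so $\mathcal G_n,U,V,\xi$ are independent. The two cut-offs $F_n(T_n)$ and $F(T)$ are determined by $\mathcal G_n,U,\xi$. Integrating over the uniform variable $V$ therefore gives

$$
\mathbb P(X\ne Y)=\mathbb E\,|F_n(T_n)-F(T)|. \tag{5}
$$

Together, (3), (4) and (5) prove the inequality in (2).

### A.5. Conclusion

The right-hand side of (5) depends only on the joint law of its variables, so we may use the same pair $(U,\xi)$ for every $n$. Assumption 4.2 and the continuity of $\varphi$ give $\varphi_{n,\lceil dU\rceil}\xrightarrow{\mathbb P}\varphi(U)$. With Assumption 4.5, this yields

$$
1/T_n\xrightarrow{\mathbb P}1/T=\varphi(U)|\xi|/\tau .
$$

The function $h(z):=F(1/z)$ on $[0,\infty)$ is monotone and is continuous at $0$, so its discontinuities form a countable subset of $(0,\infty)$. The variable $1/T$ almost surely avoids this set, because $|\xi|$ is independent of $U$ and has no atoms in $(0,\infty)$. The continuous mapping theorem gives $F(T_n)\xrightarrow{\mathbb P}F(T)$. By Assumption 4.3,

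$$
|F_n(T_n)-F(T)|\le\sup_t|F_n(t)-F(t)|+|F(T_n)-F(T)|\xrightarrow{\mathbb P}0 .
$$

The left-hand side is at most $1$, so its expectation tends to $0$. This completes the proof of (2), and Markov's inequality gives $\delta_\square^{\mathrm{bip}}(W_n,\mathcal W)\xrightarrow{\mathbb P}0$. $\qquad\blacksquare$
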